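\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sS}{\mathcal{S}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\tC}{\tilde{\mathcal{C}}}
\newcommand{\tD}{\tilde{\mathcal{D}}}
\newcommand{\tX}{\tilde{\mathcal{X}}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}

\begin{document}

\title{Validating Trajectory-Based Control Barrier Functions\\ Using a Single Invariant Set}
\author{Claude}
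\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of a theorem of Freire and Nicotra: if the admissible states and references of a prestabilized system form compact sets, a continuously differentiable trajectory-based margin is a dynamic safety margin and a control barrier function. The proof consists of one set identity and one inequality. Since the identity requires no regularity of the margin, it also applies to the finite-horizon safety filter. Given a forward invariant terminal set, that filter is shown to be feasible with a class $\cK$ function that has an explicit formula and is the same for every horizon. No set-valued analysis, sensitivity equation, or Hamilton--Jacobi theory is used.
\end{abstract}

\section{Introduction}
A control barrier function (CBF) \cite{ames} certifies that a safety filter has an admissible input at every point of a safe set. Freire and Nicotra \cite{source} obtain such certificates from the trajectory-based dynamic safety margins (DSMs) of \cite{erg}, which record the worst constraint value along a prestabilized trajectory. Their main result \cite[Thm.~2]{source} is that, under compactness and differentiability hypotheses, this worst value is a DSM.

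The original proof checks three properties separately, using continuity of the margin for the second and a contradiction for the third. The CBF property is then imported from \cite[Thm.~4]{dsm}, which rests on hemicontinuity and Berge's maximum theorem. The same tools, together with a sensitivity equation, are used for the finite-horizon filter in \cite[Cor.~1]{source}. The recent robust extension \cite{robust} also relies on Berge's theorem.

Related results include the following: \cite{gilbert} studies maximal output admissible sets; \cite{vats} identifies the safe set of a worst-value function with a maximal invariant set; \cite{so} derives the CBF inequality for such a function from a Hamilton--Jacobi equation; \cite{chen} proves feasibility of a different filter, whose path constraints discount the backup drift; and \cite{molnar} gives a feasibility result for a single backup policy. Closest to this paper, \cite{squires} and \cite{breeden} build CBFs from the monotonicity of the worst future value along the flow.

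This paper bases the analysis on the maximal admissible set of the prestabilized system. For compact state and reference sets, it provides: (a) a proof of \cite[Thm.~2]{source} and of the resulting CBF property, for any number of constraints and without auxiliary lemmas; (b) a one-line formula for a class $\cK$ function, which replaces the set-valued argument; and (c) for a forward invariant terminal set, a feasibility proof that handles all prediction times and all horizons at once. The two ideas behind (a) are known from \cite{gilbert,squires}, and the gain there is economy: they suffice for the whole theorem and give compactness without continuity of the margin. The larger savings are in (b) and (c), which build on that fact.

\section{Preliminaries}
The setting is that of \cite{source}. The plant $\dot{\bx}=f(\bx)+g(\bx)\bu$ must satisfy $\bx\in\sX\subset\R^n$ and $\bu\in\sU\subset\R^m$.

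\begin{assumption}\label{ass:data}
Both $f$ and $g$ are $C^1$, and both $\sX$ and $\sU$ are closed.
\end{assumption}

\begin{assumption}\label{ass:eq}
There are continuous maps $\bar x:\R^l\to\R^n$, $\bar u:\R^l\to\R^m$ and a $C^1$ policy $\pi:\R^n\times\R^l\to\R^m$ such that, for each reference $\bv$, $\pi(\bar x(\bv),\bv)=\bar u(\bv)$ and $\bar x(\bv)$ is an asymptotically stable equilibrium of
\begin{equation}\label{eq:prestab}
\dot{\bx}=f_\pi(\bx,\bv)\triangleq f(\bx)+g(\bx)\pi(\bx,\bv).
\end{equation}
\end{assumption}

Write $\bz=(\bx,\bv)$ and let
\begin{align*}
\sX_{\bv}&=\{\bx\in\sX\mid\pi(\bx,\bv)\in\sU\},\\
\sV&=\{\bv\mid\bar x(\bv)\in\sX,\ \bar u(\bv)\in\sU\}=\{\bv\mid \bar x(\bv)\in\sX_{\bv}\},\\
\tX&=\{\bz\mid\bx\in\sX_{\bv},\ \bv\in\sV\}.
\end{align*}
These sets are closed, and $\tX\subset\sX\times\sV$. The constraints are encoded by a $C^1$ function $c:\R^n\times\R^l\to\R^p$ with $\sX_{\bv}=\{\bx\mid c(\bx,\bv)\ge0\}$. Inequalities, infima, and minima of vectors are componentwise. Let $\Phi(t,\bx,\bv)$ solve \eqref{eq:prestab} from $\bx$, and let $\tD$ be the set of all $\bz$ for which this solution converges to $\bar x(\bv)$.

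\begin{assumption}\label{ass:roa}
The set $\tD$ is open and contains $\tX$.
\end{assumption}

Assumptions \ref{ass:data}--\ref{ass:roa} hold throughout. For $t\ge0$, define $\varphi_t:\tD\to\tD$ by $\varphi_t(\bz)=(\Phi(t,\bx,\bv),\bv)$. As the flow of a $C^1$ vector field, $\varphi_t$ is $C^1$ and $\varphi_t\circ\varphi_\tau=\varphi_{t+\tau}$. A set is \emph{forward invariant} if every $\varphi_t$ maps it into itself. If $h$ is differentiable at $\bz$, the chain rule gives
\begin{equation}\label{eq:lie}
Lh(\bz)\triangleq\frac{\partial h(\bz)}{\partial\bx}f_\pi(\bz)=\lim_{t\downarrow0}\frac{h(\varphi_t(\bz))-h(\bz)}{t}.
\end{equation}

\subsection{Control Barrier Functions}
Barrier functions are taken with respect to the augmented system
\begin{equation}\label{eq:aug}
\dot{\bx}=f(\bx)+g(\bx)\bu,\qquad\dot{\bv}=\bw,
\end{equation}
with input $(\bu,\bw)\in\sU\times\R^l$. Let $\dot h(\bz,\bu,\bw)$ be the derivative of $h$ along \eqref{eq:aug}. The \emph{backup input} $(\pi(\bz),0)$ is admissible whenever $\bz\in\tX$, and
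\begin{equation}\label{eq:backup}
\dot h(\bz,\pi(\bz),0)=Lh(\bz).
\end{equation}
The class $\cK$ consists of the continuous, strictly increasing functions $\alpha:[0,\infty)\to[0,\infty)$ with $\alpha(0)=0$.

\begin{definition}[\cite{dsm}]\label{def:cbf}
A $C^1$ map $h:\tD\to\R^p$ is a \emph{CBF} for \eqref{eq:aug} with rate $\alpha\in\cK$ if, wherever $h(\bz)\ge0$, some input $(\bu,\bw)\in\sU\times\R^l$ gives $\dot h_i(\bz,\bu,\bw)\ge-\alpha(h_i(\bz))$ for all $i$.
\end{definition}

\subsection{Dynamic Safety Margins}
\begin{definition}[\cite{source}]\label{def:dsm}
A $C^1$ map $\Delta:\tD\to\R^p$, with safe set $\tC=\{\bz\in\tD\mid\Delta(\bz)\ge0\}$, is a \emph{DSM} if
\begin{subequations}
\begin{align}
&\tC\subset\tX,\label{eq:safe}\\
&\tC\text{ is compact},\label{eq:compact}\\
&\Delta_i(\bz)=0\implies L\Delta_i(\bz)\ge0,\quad\forall\bz\in\tD,\ \forall i.\label{eq:boundary}
\end{align}
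\end{subequations}
\end{definition}

\section{Trajectory-Based DSM-CBF}
Consider the trajectory-based margin
\begin{equation}\label{eq:traj}
\Delta(\bz)=\inf_{\tau\ge0}\,c(\varphi_\tau(\bz)),\qquad\bz\in\tD,
\end{equation}
which is finite because the trajectory converges. From here on, $\tC$ denotes its safe set. The following theorem contains \cite[Thm.~2]{source}.

\begin{theorem}\label{thm:main}
Let $\sX$ and $\sV$ be compact. Then $\tC$ is a compact, forward invariant subset of $\tX$, and $L\Delta_i\ge0$ wherever $\Delta_i$ is differentiable. In particular, if $\Delta$ is $C^1$, it is a DSM, and it is a CBF for \eqref{eq:aug} with every rate $\alpha\in\cK$.
\end{theorem}
\begin{proof}
For $\bz\in\tD$, the inequality $\Delta(\bz)\ge0$ says that $\Phi(\cdot,\bx,\bv)$ stays in $\sX_{\bv}$. This closed set then contains the limit $\bar x(\bv)$, so $\bv\in\sV$. Since $\tX\subset\tD$, we obtain
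\begin{equation}\label{eq:identity}
\tC=\bigcap_{t\ge0}\{\bz\in\tX\mid\varphi_t(\bz)\in\tX\}.
\end{equation}
The right-hand side is forward invariant and is an intersection of closed subsets of the compact set $\tX$. This proves the first claim. The second follows from \eqref{eq:lie} and
\begin{equation}\label{eq:monotone}
\Delta_i(\varphi_t(\bz))=\inf_{\tau\ge t}c_i(\varphi_\tau(\bz))\ge\Delta_i(\bz).
\end{equation}
If $\Delta$ is $C^1$, these claims give \eqref{eq:safe}--\eqref{eq:boundary}, and on $\tC$ the backup input gives $\dot\Delta_i=L\Delta_i\ge0\ge-\alpha(\Delta_i)$.
\end{proof}

Identity \eqref{eq:identity} exhibits $\tC$ as a maximal admissible set in the sense of \cite{gilbert}, and \eqref{eq:monotone} is the monotonicity used in \cite{squires}. The latter also closes the contradiction argument in \cite{source}.

\begin{remark}
The relation $\pi(\bar x(\bv),\bv)=\bar u(\bv)$ in Assumption~\ref{ass:eq} is explicit in \cite{dsm}, and \cite{source} uses it tacitly to conclude $\bv\in\sV$. It cannot be dropped. Take $f=-x$, $g=\pi=\bar x=0$, $\bar u=v$, $\sX=\sU=[-1,1]$, and $c=1-x^2$. The references with $\bar x(v)\in\sX$ and $\bar u(v)\in\sU$ form $[-1,1]$, yet $\Delta=c$ has the unbounded safe set $[-1,1]\times\R$.
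\end{remark}

The remaining subsections carry the argument over to the filter implemented in \cite{source}.

\subsection{Horizon Considerations}
Let $\Delta_F:\tD\to\R$ be a terminal DSM for the policy $\pi$, with safe set $\tC_F$. For $T\ge0$, let $\tC_T$ be the safe set of
\begin{equation}\label{eq:finite}
\Delta^T(\bz)=\begin{bmatrix}\min_{\tau\in[0,T]}c(\varphi_\tau(\bz))\\ \Delta_F(\varphi_T(\bz))\end{bmatrix}.
\end{equation}

\begin{proposition}\label{prop:finite}
Let $\sX$ and $\sV$ be compact, and let $\tC_F$ be forward invariant. Then $\tC_T$ is compact and forward invariant, and $\tC_F\subset\tC_T\subset\tC\subset\tX$. Moreover, each component of $\Delta^T$ satisfies the implication in \eqref{eq:boundary} at every point of $\tC_T$ where it is differentiable.
\end{proposition}
\begin{proof}
A trajectory that lies in $\tC_F\subset\tX$ at time $T$ stays there, so it satisfies $c\ge0$ at all later times. Therefore,
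\begin{equation*}
\tC_T=\{\bz\in\tC\mid\varphi_T(\bz)\in\tC_F\}.
\end{equation*}
This is a closed subset of the compact set $\tC$, and it inherits forward invariance from $\tC$ and $\tC_F$. It contains $\tC_F$ by \eqref{eq:identity} and the invariance of $\tC_F$. If a component of $\Delta^T$ vanishes at $\bz\in\tC_T$, its difference quotients in \eqref{eq:lie} are nonnegative because $\varphi_t(\bz)\in\tC_T$.
\end{proof}

\begin{remark}
Proposition \ref{prop:finite} is narrower than the wording of \cite[Prop.~2]{source} in two respects. Neither affects Theorem~\ref{thm:main}.

First, invariance of $\tC_F$ is assumed here, whereas \cite{source} infers it from \eqref{eq:boundary}. That inference is valid when zero is a regular value of $\Delta_F$ (see \cite{cohen}), but not in general. For any nonequilibrium $\bz_0\in\tX$, the function $-\|\bz-\bz_0\|^2$ satisfies Definition~\ref{def:dsm}, and its safe set $\{\bz_0\}$ is not invariant. The assumption is also necessary, since the conclusion $\tC_F\subset\tC_T$ for all $T$ implies it.

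Second, \eqref{eq:boundary} is asserted only on $\tC_T$, which is where Definition~\ref{def:cbf} needs it. For $T=0$, the unrestricted version fails whenever a trajectory in $\tD$ crosses $c_i=0$ with negative slope. The later definition in \cite{robust} likewise imposes the condition only at points of the safe set.
\end{remark}

\subsection{Smoothness Considerations}
It matters that \eqref{eq:identity} uses no regularity of $\Delta$, because differentiability fails for common constraints. Suppose $\Delta_i$ is differentiable at $\bar{\bz}=(\bar x(\bv),\bv)$, and let $A=\partial f_\pi(\bar{\bz})/\partial\bx$. For every $\tau\ge0$, the function $c_i\circ\varphi_\tau-\Delta_i$ is nonnegative and vanishes at $\bar{\bz}$. Its gradient is therefore zero there, so
\begin{equation*}
\frac{\partial c_i(\bar{\bz})}{\partial\bx}e^{A\tau}=\frac{\partial\Delta_i(\bar{\bz})}{\partial\bx},\qquad\forall\tau\ge0.
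\end{equation*}
If $A$ is nonsingular, differentiating in $\tau$ forces $\partial c_i(\bar{\bz})/\partial\bx=0$. This excludes, for example, $c_i=x_{\max}-x_1$. Accordingly, Corollary~\ref{cor:feasible} below assumes no differentiability of $\Delta$ or $\Delta^T$.

\subsection{Feasibility of the Finite-Horizon Safety Filter}
Let $\delta_{i,\tau}=c_i\circ\varphi_\tau$ and $\delta_F=\Delta_F\circ\varphi_T$. Given nominal policies $\kappa,\rho$ and a weight $\eta>0$, the filter of \cite{source} is
\begin{align}
\min_{(\bu,\bw)\in\sU\times\R^l}\ &\|\bu-\kappa(\bx)\|^2+\eta\|\bw-\rho(\bv)\|^2\label{eq:filter}\\
\text{s.t.}\quad&\dot\delta_{i,\tau}(\bz,\bu,\bw)\ge-\alpha(\delta_{i,\tau}(\bz)),\nonumber\\
&\dot\delta_F(\bz,\bu,\bw)\ge-\alpha(\delta_F(\bz)),\nonumber
\end{align}
where the first constraint is imposed for all $i$ and all $\tau\in[0,T]$. The next lemma supplies $\alpha$. Its construction is in the spirit of the classical concave majorant of a modulus of continuity.

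\begin{lemma}\label{lem:rate}
Let $\sS\subset\tD$ be compact, and let $h:\tD\to\R$ be $C^1$. Suppose that $h\ge0$ on $\sS$ and that $Lh\ge0$ at the zeros of $h$ in $\sS$. Set $a=\max\{0,-Lh\}$ and
\begin{equation}\label{eq:rate}
\alpha(r)=r+\max_{\bz\in\sS}\frac{2r\,a(\bz)}{r+h(\bz)},
\end{equation}
where $0/0$ and an empty maximum are read as $0$. Then $\alpha\in\cK$ and $Lh\ge-\alpha(h)$ on $\sS$.
\end{lemma}
\begin{proof}
The quotient $q(r,\bz)$ in \eqref{eq:rate} lies between $0$ and $2a(\bz)$, and the continuous function $a$ vanishes wherever the denominator does. Thus $q$ is continuous, hence uniformly continuous on each $[0,R]\times\sS$, and so $\alpha$ is continuous. Since $q$ is nondecreasing in $r$ and $q(0,\bz)=0$, we have $\alpha\in\cK$. Finally, $\alpha(h(\bz))\ge q(h(\bz),\bz)=a(\bz)\ge-Lh(\bz)$.
\end{proof}

\begin{remark}
Apply Lemma \ref{lem:rate} to each component of an arbitrary DSM on its safe set, and add the resulting rates. By \eqref{eq:backup}, every DSM is a CBF. This reproves \cite[Thm.~4]{dsm}, which is quoted as \cite[Thm.~1]{source}.
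\end{remark}

\begin{corollary}\label{cor:feasible}
Let $\sX$ and $\sV$ be compact, and let $\tC_F$ be forward invariant. There is a single $\alpha\in\cK$ such that the backup input is feasible in \eqref{eq:filter} for every $T\ge0$ and every $\bz\in\tC_T$.
\end{corollary}
\begin{proof}
Lemma \ref{lem:rate} applies to $\Delta_F$ on $\tC_F$ by Definition~\ref{def:dsm}. It applies to each $c_i$ on $\tC$ by \eqref{eq:lie}, because $c_i\ge0$ on that compact, forward invariant set. Let $\alpha$ be the sum of these $p+1$ rates, none of which involves $T$.

Since $\varphi_t$ and $\varphi_\tau$ commute, \eqref{eq:lie} gives $L(h\circ\varphi_\tau)=(Lh)\circ\varphi_\tau$ for every $C^1$ function $h$. If $\bz\in\tC_T\subset\tC$, then $\varphi_\tau(\bz)\in\tC$ and $\varphi_T(\bz)\in\tC_F$, so
\begin{align*}
L\delta_{i,\tau}(\bz)&=(Lc_i)(\varphi_\tau(\bz))\ge-\alpha(\delta_{i,\tau}(\bz)),\\
L\delta_F(\bz)&=(L\Delta_F)(\varphi_T(\bz))\ge-\alpha(\delta_F(\bz)).
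\end{align*}
By \eqref{eq:backup}, these are the constraints of \eqref{eq:filter} at the backup input, which is admissible because $\bz\in\tX$.
\end{proof}

The proof of \cite[Cor.~1]{source} selects one class $\cK$ function for each $\tau$ and then maximizes over $\tau$. Here that step disappears, because the path constraints for $c_i$ are a single inequality on $\tC$, evaluated at different points.

\section{Conclusion}
This paper derived the main theorem of \cite{source}, and its CBF consequence, from the set identity \eqref{eq:identity} and the inequality \eqref{eq:monotone}. Under the same compactness hypotheses and with a forward invariant terminal set, the identity and the formula \eqref{eq:rate} also give feasibility of the finite-horizon filter without differentiability of the margin. That guarantee concerns the constructed rate and any larger one. Feasibility of the finite-horizon filter for a prescribed rate, such as a linear one, is not claimed.

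\begin{thebibliography}{99}

\bibitem{ames} A.~D. Ames, X.~Xu, J.~W. Grizzle, and P.~Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~8, pp.~3861--3876, 2017.

\bibitem{source} V.~Freire and M.~M. Nicotra, ``Designing control barrier functions using a dynamic backup policy,'' arXiv:2510.09810, 2025.

\bibitem{erg} M.~M. Nicotra and E.~Garone, ``The explicit reference governor: A general framework for the closed-form control of constrained nonlinear systems,'' \emph{IEEE Control Syst. Mag.}, vol.~38, no.~4, 2018.

\bibitem{dsm} V.~Freire and M.~M. Nicotra, ``Using dynamic safety margins as control barrier functions,'' arXiv:2404.01445, 2024.

\bibitem{robust} V.~Freire, S.~Jafarpour, and M.~M. Nicotra, ``Robust dynamic safety margins are robust control barrier functions,'' arXiv:2610.37900, 2026.

\bibitem{gilbert} E.~G. Gilbert and K.~T. Tan, ``Linear systems with state and control constraints: The theory and application of maximal output admissible sets,'' \emph{IEEE Trans. Autom. Control}, vol.~36, no.~9, pp.~1008--1020, 1991.

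\bibitem{vats} A.~Vats, T.~Xia, and N.~Figueroa, ``A reachability-based safety certificate for dynamical system motion policies,'' arXiv:2609.38421, 2026.

\bibitem{so} O.~So, Z.~Serlin, M.~Mann, J.~Gonzales, K.~Rutledge, N.~Roy, and C.~Fan, ``How to train your neural control barrier function: Learning safety filters for complex input-constrained systems,'' arXiv:2310.15478, 2023.

\bibitem{chen} Y.~Chen, M.~Jankovic, M.~Santillo, and A.~D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021, pp.~6835--6841.

\bibitem{molnar} T.~G. Molnar and A.~D. Ames, ``Safety-critical control with bounded inputs via reduced order models,'' arXiv:2303.03247, 2023.

\bibitem{squires} E.~Squires, P.~Pierpaoli, and M.~Egerstedt, ``Constructive barrier certificates with applications to fixed-wing aircraft collision avoidance,'' in \emph{Proc. IEEE Conf. Control Technology and Applications}, 2018, pp.~1656--1661.

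\bibitem{breeden} J.~Breeden and D.~Panagou, ``High relative degree control barrier functions under input constraints,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2021, pp.~6119--6124.

\bibitem{cohen} M.~H. Cohen, P.~Ong, P.~Mestres, and A.~D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.

\end{thebibliography}

\end{document}
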